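# Pessimistic Lagrangian Value Iteration: Offline Equilibrium Learning in General-Sum Markov Games, and Why It Needs Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline learning in $m$-player general-sum Markov games with horizon $H$ and linear function approximation, when the data cover only the unilateral deviations from one unknown equilibrium. In zero-sum games, this condition is known to yield a Markov equilibrium in polynomial time. We show that this fails in general-sum games. With two players, two steps and six features, no sample size independent of the number of states suffices to learn even a Markov coarse correlated equilibrium. In two-player tabular games, the same task is NP-hard.

Memory removes both obstacles. We propose pessimistic Lagrangian value iteration (PLVI), which learns a correlated equilibrium whose gap is bounded by the relative uncertainty of the best-covered equilibrium. It needs no policy class, and it runs in polynomial time whenever either $m$ or $H$ is bounded. The exponent of its running time is $O(\min\{m,H\})$, which is optimal under the randomized exponential time hypothesis. We also prove that history-dependent Nash equilibria can be learned from polynomially many episodes.

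## 1 Introduction

Offline multi-agent reinforcement learning (MARL) seeks an equilibrium of an unknown game from recorded play. Recorded play rarely covers every joint action, so a useful method must work under partial coverage.

For two-player zero-sum Markov games (MGs), Zhong et al. (2022) and Cui and Du (2022a) identified the relevant condition: the data should cover one equilibrium and its unilateral deviations. Zhong et al. measure this by *relative uncertainty*. Their algorithm, PMVI, runs in polynomial time and returns Markov policies, and its guarantee in linear MGs does not depend on the number of states.

General-sum games add the difficulty of equilibrium selection. Equilibria of a later stage have different values, and the choice among them changes incentives at earlier stages. A choice that is well supported by the data can force every earlier equilibrium outside the data. Backward induction therefore breaks down, and the standard methods search over entire policies. This leaves two questions.

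> (i) Does low relative uncertainty suffice for sample-efficient learning in general-sum linear MGs?
>
> (ii) When can an equilibrium be found from such data in polynomial time?

We answer both for correlated equilibria (CE) and coarse correlated equilibria (CCE), and the first also for Nash equilibria (NE). Below, $d$ is the feature dimension and $C$ is the unilateral coverage coefficient.

- **With memory, low relative uncertainty suffices.** PLVI learns an $\epsilon$-CE or $\epsilon$-CCE from $\widetilde O(Cd(d+m)H^5/\epsilon^2)$ episodes. Its policy carries $O(m\log(mH/\epsilon))$ bits between steps. Its running time is the problem size raised to the power $O(\min\{m,H\})$ (Theorem 3.2, Corollary 4.2). An inefficient estimator learns an $\epsilon$-NE from polynomially many episodes (Theorem 4.3).
- **Without memory, it does not.** Markov equilibria cannot be learned in linear MGs, even when a deterministic Markov NE has $C\le4$ (Theorem 5.1). In tabular games they can be learned statistically, but doing so is NP-hard with two players and constant accuracy (Theorem 5.2).
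- **The exponent is optimal.** Under the randomized exponential time hypothesis, no learner achieves exponent $o(\min\{m,H\})$, even if its policies have unrestricted memory (Theorem 5.3).

When a tabular game is known, backward induction finds a Markov CE in polynomial time. The computational barriers above are thus caused by partial coverage.

### 1.1 Related Work

**Offline zero-sum games.** Jin, Yang and Wang (2021) analyzed pessimistic value iteration for a single agent. Zhong et al. (2022) and Cui and Du (2022a) extended pessimism to zero-sum MGs. Xiong et al. (2022) and Yan et al. (2022) sharpened the rates.

**Equilibrium selection in known games.** Several of our ingredients come from this literature.

- Value sets are due to Abreu, Pearce and Stacchetti (1990). Gan and Majumdar (2025) use them to compute optimal CEs in known stochastic games, in time that is in general exponential in the number of players.
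- B. H. Zhang et al. (2023) express optimal equilibria of a game tree as a zero-sum game between a mediator and a deviator.
- Marcet and Marimon (2019) use Lagrange multipliers as state variables.
- Hardness of equilibria with side constraints goes back to Gilboa and Zemel (1989).

PLVI combines the second and third ideas with pessimistic regression. Its punishment recursion is the upper recursion of PMVI.

**Comparison with work on offline general-sum games.** Cui and Du (2022b) and Y. Zhang, Bai and Jiang (2023) minimize an upper confidence bound on the gap over a class of Markov policies. We use the same kind of bound. The first paper is tabular, and the second pays the logarithm of the size of a given policy class. Neither gives a polynomial-time algorithm. Theorems 5.1 and 5.2 show that such limitations are unavoidable for Markov outputs.

Chen and Zhang (2026) study KL regularization toward given reference policies. N. Zhang et al. (2024) and Nika et al. (2026) state guarantees for general-sum linear MGs from preference data, the latter including a quasi-polynomial-time method for CCE. Their feedback and coverage assumptions differ from ours. In the model studied here, Theorem 5.1 excludes any guarantee for Markov outputs that is independent of the number of states.

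## 2 Preliminaries

### 2.1 General-Sum Markov Game

The game has $m$ players, $H$ steps, a countable state space $\mathcal S$ and an initial state $s_1$. At step $h$, player $i$ has a finite action set $\mathcal A_{i,h}$, which is a singleton if she does not move. Let $\mathcal A_h=\prod_i\mathcal A_{i,h}$ and $A=\max_h|\mathcal A_h|$. A joint action $b$ in state $s$ yields rewards $r_{i,h}(s,b)\in[0,1]$ and a next state drawn from $\mathbb P_h(\cdot|s,b)$. The Bellman operator is $\mathbb B_{i,h}g=r_{i,h}+\mathbb P_hg$.

**Policies.** A policy $\pi$ is run by a mediator, who keeps signals from a countable set and starts by drawing a signal $z_1$. At step $h$, given the history
$$\tau_h=(z_1,s_1,a_1,b_1,\dots,z_h,s_h),$$
the mediator draws a recommended joint action $a_h$ together with the next signal $z_{h+1}$. The players then play $b_h$.

A *Markov* policy uses no signals, and the law of $a_h$ depends only on $(h,s_h)$. A *product* policy uses no signals, and the law of $a_h$ is a product distribution that depends only on the states and played actions so far. Product policies need no mediator.

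### 2.2 Linear Markov Game

**Assumption 2.1.** There are known features $\phi_h(s,b)\in\mathbb R^d$ with $\|\phi_h\|\le1$ such that
$$r_{i,h}(s,b)=\phi_h(s,b)^\top\theta_{i,h},\qquad \mathbb P_h(s'|s,b)=\phi_h(s,b)^\top\mu_h(s').$$
Moreover, $\|\theta_{i,h}\|\le\sqrt d$ and $\|\sum_s g(s)\mu_h(s)\|\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

Tabular games are the case of indicator features.

### 2.3 Equilibria and Performance Metrics

Let $\Psi_{i,h}$ be the set of all maps $\mathcal A_{i,h}\to\mathcal A_{i,h}$ for CE, and the set of constant maps for CCE. A *deviation* $\psi$ of player $i$ assigns a map $f\in\Psi_{i,h}$ to each history $\tau_h$. The played action is then $b_h=(f(a_{i,h}),a_{-i,h})$. We write $\psi=\varnothing$ when everyone obeys.

Let $V_i(\pi,\psi)$ be the expected total reward of player $i$, and define
$$\operatorname{SubOpt}(\pi)=\max_i\ \sup_{\psi\text{ of player }i}\big[V_i(\pi,\psi)-V_i(\pi,\varnothing)\big]_+ .$$
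A policy is an $\epsilon$-CE or $\epsilon$-CCE if the corresponding gap is at most $\epsilon$. For product policies the two gaps coincide and define an $\epsilon$-NE. For Markov policies these are the usual definitions.

Randomized deviations do not increase the gap. Revealing past signals only helps the deviator, so our upper bounds also hold when the signals stay secret.

### 2.4 Offline Data Collecting Process

**Assumption 2.2.** The dataset $\mathcal D=\{(s_h^k,b_h^k,(r_{i,h}^k)_i,s_{h+1}^k)\}$ consists of $K$ episodes generated one after another. The actions may depend arbitrarily on the past. Given the entire past, $s_{h+1}^k\sim\mathbb P_h(\cdot|s_h^k,b_h^k)$.

We take $K$ divisible by $H$ and split the episodes into consecutive equal blocks $\mathcal D_H,\mathcal D_{H-1},\dots,\mathcal D_1$, in this order. With $\phi_h^k=\phi_h(s_h^k,b_h^k)$, let
$$\Lambda_h=I+\sum_{k\in\mathcal D_h}\phi_h^k(\phi_h^k)^\top,\qquad \mathcal U(\pi,\psi)=\sum_{h=1}^H\mathbb E_{\pi,\psi}\|\phi_h(s_h,b_h)\|_{\Lambda_h^{-1}} .$$

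### 2.5 Additional Notations

Fix $\epsilon,\delta\in(0,1)$, and set
$$N=\lceil12mH^2/\epsilon\rceil,\qquad T=(2AN)^2,\qquad \zeta=\log\frac{2mHK}{\epsilon\delta}.$$
The operations $\lfloor\cdot\rfloor_N$ and $\lceil\cdot\rceil_N$ round each coordinate to a multiple of $1/N$, and $\Pi_t$ clips to $[0,t]$. We view an element $\rho$ of the convex hull of $\Psi_{i,h}$ as a stochastic matrix $\rho(c|a_i)$. The symbols $c_0,c_1$ denote sufficiently large absolute constants.

## 3 Pessimistic Lagrangian Value Iteration

Let $\Gamma_h(s,b)=\beta\|\phi_h(s,b)\|_{\Lambda_h^{-1}}$. For $g:\mathcal S\to[0,H-h]$, define
$$\widehat{\mathbb B}_{i,h}g=\phi_h^\top\Lambda_h^{-1}\sum_{k\in\mathcal D_h}\phi_h^k\big(r_{i,h}^k+g(s_{h+1}^k)\big),$$
$$\mathbb B^-_{i,h}g=\Pi_{H-h+1}\lfloor\widehat{\mathbb B}_{i,h}g-\Gamma_h\rfloor_N,\qquad \mathbb B^+_{i,h}g=\Pi_{H-h+1}\lceil\widehat{\mathbb B}_{i,h}g+\Gamma_h\rceil_N .$$
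The mediator's memory takes values in
$$\mathcal Z=\big\{(p,q):\ p,q\in\{0,\tfrac1N,\dots,1\}^m,\ \|p\|_1\le1,\ \|q\|_1\le1\big\}.$$
Below, OGA is projected online gradient ascent with step size $1/(H\sqrt T)$. Starting points and tie-breaking rules are fixed in advance.

---

**Algorithm 1 (PLVI).** Set $W_{i,H+1}=\underline V_{i,H+1}=\overline V_{i,H+1}=0$. Steps 1–3 define functions for $h=H,\dots,1$. These are evaluated only when needed, and then stored.

**1. Punishment.** Let $G_{i,h}=\mathbb B^+_{i,h}W_{i,h+1}$ and
$$W_{i,h}(s)=\min_{\sigma\in\Delta(\mathcal A_{-i,h})}\ \max_{c\in\mathcal A_{i,h}}\mathbb E_{a_{-i}\sim\sigma}\,G_{i,h}(s,(c,a_{-i})).$$
Let $\sigma_{i,h}(s)$ be a minimizer.

**2. Regression.** For $z\in\mathcal Z$, let
$$\underline Q_{i,h}(\cdot,\cdot,z)=\mathbb B^-_{i,h}\underline V_{i,h+1}(\cdot,z),\qquad \overline Q_{i,h}(\cdot,\cdot,z)=\mathbb B^+_{i,h}\overline V_{i,h+1}(\cdot,z).$$

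**3. Stage$(h,s,z)$, where $z=(p,q)$.** Let
$$D_i(a,z',c)=\begin{cases}\overline Q_{i,h}(s,a,z')&\text{if }c=a_i,\\ G_{i,h}(s,(c,a_{-i}))&\text{if }c\ne a_i.\end{cases}$$
For each $i$, start a copy of OGA on the convex hull of $\Psi_{i,h}$. For $t=1,\dots,T$:

- Let $\rho_i^t$ be the current iterates. For $a\in\mathcal A_h$, put $z^t(a)=\big(p,\,(\lfloor q_i\rho_i^t(a_i|a_i)\rfloor_N)_i\big)$.
- Choose $a^t$ to maximize
$$J^t(a)=\sum_ip_i\underline Q_{i,h}(s,a,z^t(a))-\sum_iq_i\sum_c\rho_i^t(c|a_i)D_i(a,z^t(a),c).$$
- Put $z^t=z^t(a^t)$, and give copy $i$ the reward function $\rho\mapsto\sum_c\rho(c|a_i^t)D_i(a^t,z^t,c)$.

Then set
$$\underline V_{i,h}(s,z)=\frac1T\sum_t\underline Q_{i,h}(s,a^t,z^t),\qquad \overline V_{i,h}(s,z)=\max_{f\in\Psi_{i,h}}\frac1T\sum_tD_i(a^t,z^t,f(a_i^t)).$$

**4. Initial memory.** Run OGA on $\Delta([m])$ for $T$ rounds. At iterate $\lambda^t$, put $y^t=(\lfloor\lambda^t\rfloor_N,\lfloor\lambda^t\rfloor_N)$ and use the reward vector with entries
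$$\Delta_i^t=\overline V_{i,1}(s_1,y^t)-\underline V_{i,1}(s_1,y^t).$$

**5. Output.** Return $\operatorname{Cert}=\max_i[\frac1T\sum_t\Delta_i^t]_+$ and the following policy $\widehat\pi$.

- Set $z_1=y^t$ for a uniform $t\in[T]$.
- While everyone has obeyed, run Stage$(h,s_h,z_h)$ and set $(a_h,z_{h+1})=(a^t,z^t)$ for a fresh uniform $t$.
- If $i$ is the first player to disobey, then at every later step recommend a fixed action to $i$ and $a_{-i}\sim\sigma_{i,h}(s_h)$ to the others.

---

The mediator plays a zero-sum game against a hidden deviator. The weight $p_i$ measures the importance of rewarding player $i$ for obedience. The weight $q_i$ belongs to the event that $i$ is deviating but has not yet been caught, so it is multiplied at each step by her probability of matching the recommendation. The memory thus tells later stages which continuation the earlier incentive constraints require.

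**Remark 3.1.** The analysis of the gap uses linearity only in Lemma A.1. Any regression method with a valid pointwise error bound $\Gamma_h$ can be substituted.

**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 hold, and set $\beta=\lceil c_0H\sqrt{(d+m)\zeta}\rceil$. For either CE or CCE, with probability at least $1-\delta$,
$$\operatorname{SubOpt}(\widehat\pi)\le\operatorname{Cert}\le\epsilon+\inf_\pi\max_i\sup_{\psi\text{ of }i}\Big[V_i(\pi,\psi)-V_i(\pi,\varnothing)+2\beta\,\mathcal U(\pi,\psi)+2\beta\,\mathcal U(\pi,\varnothing)\Big]_+ ,$$
where the infimum is over all policies. Computing $\widehat\pi$ and executing it for one episode take time
$$(mdHAK/\epsilon)^{O(\min\{m,H\})},$$
up to a polynomial in the bit length of the features, the rewards and $\delta$.

*Proof.* The proof is in Appendix A. ∎

## 4 Sufficiency: Low Relative Uncertainty with Memory

### 4.1 Relative Uncertainty

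The next definition extends that of Zhong et al. (2022) to $m$ players.

**Definition 4.1.** The relative uncertainty of $\pi$ is $\operatorname{RU}(\mathcal D,\pi)=\sup_\psi\mathcal U(\pi,\psi)$, where $\psi$ ranges over $\varnothing$ and all deviations of single players.

Theorem 3.2 gives
$$\operatorname{SubOpt}(\widehat\pi)\le\epsilon+\inf_\pi\big\{\operatorname{SubOpt}(\pi)+4\beta\operatorname{RU}(\mathcal D,\pi)\big\}.\tag{1}$$

Suppose now that the episodes are i.i.d., and let $\Sigma_h=\mathbb E[\phi_h^k(\phi_h^k)^\top]$. The *coverage coefficient* $C(\pi)$ is the least $C$ such that $\mathbb E_{\pi,\psi}[\phi_h\phi_h^\top]\preceq C\Sigma_h$ for all $h$ and all $\psi$ in Definition 4.1. For a Markov NE of a tabular game, this is unilateral concentrability.

**Corollary 4.2.** For i.i.d. episodes, with probability at least $1-2\delta$,
$$\operatorname{SubOpt}(\widehat\pi)\le\epsilon+\inf_\pi\Big\{\operatorname{SubOpt}(\pi)+c_1\zeta\sqrt{C(\pi)\,d(d+m)H^5/K}\Big\}.$$

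*Proof.* The proof is in Appendix B. ∎

### 4.2 Nash Equilibria

Computing an NE is PPAD-hard even in a known two-player matrix game (Chen, Deng and Teng, 2009). Statistically, however, the mediator can be removed.

**Theorem 4.3.** Suppose Assumption 2.1 holds and the episodes are i.i.d. Let $\beta'=c_0H\sqrt{(d+mN)\zeta}$. There is an estimator that returns a product policy $\widetilde\pi$ such that, with probability at least $1-\delta$,
$$\operatorname{SubOpt}(\widetilde\pi)\le\epsilon+\inf_{\pi\text{ product}}\big\{\operatorname{SubOpt}(\pi)+4\beta'\operatorname{RU}(\mathcal D,\pi)\big\}.$$
In particular, if some NE has coverage coefficient at most $C$, then $\widetilde O\big(CdH^5(d+m^2H^2/\epsilon)/\epsilon^2\big)$ episodes suffice to learn a $2\epsilon$-NE.

*Proof.* The proof is in Appendix C. ∎

### 4.3 Interpretation of Theorem 3.2

**Oracle property.** PLVI competes with every equilibrium at once and does not need to know which one is covered. The number $\operatorname{Cert}$ is a valid bound on its gap whether or not any coverage condition holds.

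**A weaker coverage condition.** The comparator may itself have memory. Remark D.2 gives a tabular game in which no Markov equilibrium is covered, yet Corollary 4.2 applies with $C\le4$.

**Dependence on relative uncertainty.** The lower bound of Zhong et al. (2022) shows that this dependence is unavoidable in the worst case. Only one decision matters in their instances, so memory does not help there. We do not claim that our polynomial factors in $d$, $m$ and $H$ are optimal.

## 5 Necessity: Memory and Running Time

All three lower bounds concern CCE, so they also apply to CE and NE. We first show that the zero-sum theory does not extend to general-sum games if the output must be Markov.

**Theorem 5.1.** For every $K$ and every algorithm that outputs a Markov policy from $K$ i.i.d. episodes, there are a linear MG with $m=H=2$ and $d=6$, and a behavior policy, such that a deterministic Markov NE $\pi^*$ has $C(\pi^*)\le4$, but
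$$\mathbb E\big[\operatorname{SubOpt}(\operatorname{Algo}(\mathcal D))\big]\ge1/4 .$$

On the same games, PLVI attains gap $\widetilde O(K^{-1/2})$.

For the computational results, a *tabular learner* receives $\mathcal S$, the action sets, $C$ and $\epsilon$. It may draw any number of i.i.d. episodes from an unknown behavior policy. Whenever some deterministic Markov NE has coverage coefficient at most $C$, it must output an $\epsilon$-CCE with probability at least $2/3$. Its running time includes the time needed to sample recommendations from its output.

**Theorem 5.2.** Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time tabular learner outputs Markov policies, even for $m=2$, $H=4$ and $\epsilon=1/50$.

The randomized exponential time hypothesis (rETH) states that 3-SAT on $n$ variables has no bounded-error algorithm with running time $2^{o(n)}$.

**Theorem 5.3.** Under rETH, no tabular learner runs in time
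$$f(m,H)\cdot(|\mathcal S|AC/\epsilon)^{o(\min\{m,H\})}$$
for a computable function $f$. Unless $\mathsf{NP}=\mathsf{RP}$, none runs in time polynomial in $m,H,|\mathcal S|,A,C$ and $1/\epsilon$.

*Proof of Theorems 5.1–5.3.* The proofs are in Appendix D. ∎

By Theorem 3.2 and Corollary 4.2, PLVI gives a tabular learner with running time $(mH|\mathcal S|AC/\epsilon)^{O(\min\{m,H\})}$. Under rETH, its exponent is therefore optimal up to a constant factor.

## 6 Conclusion

In general-sum linear MGs, low relative uncertainty suffices for learning NE, CE and CCE with memory, and for none of them without it. For CE and CCE, the optimal exponent of the running time is $\Theta(\min\{m,H\})$ under rETH.

Our equilibria are evaluated from the initial state, as is standard in this literature, and their punishments need not be subgame perfect. Subgame-perfect outputs, sharp polynomial factors, and an $\epsilon^{-2}$ rate for NE remain open.

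## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.
- Chen, C. and Zhang, Y. (2026). Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264.
- Chen, J., Huang, X., Kanj, I. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *JCSS*.
- Chen, X., Deng, X. and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *JACM*.
- Cui, Q. and Du, S. S. (2022a). When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522.
- Cui, Q. and Du, S. S. (2022b). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. arXiv:2206.00159.
- Gan, J. and Majumdar, R. (2025). Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186.
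- Gilboa, I. and Zemel, E. (1989). Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior*.
- Håstad, J. (2001). Some optimal inapproximability results. *JACM*.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Marcet, A. and Marimon, R. (2019). Recursive contracts. *Econometrica*.
- Nika, A., Mandal, D., Kamalaruban, P., Singla, A. and Radanović, G. (2026). Corruption-robust offline multi-agent reinforcement learning from human feedback. arXiv:2603.28281.
- Xiong, W., Zhong, H., Shi, C., Shen, C., Wang, L. and Zhang, T. (2022). Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. arXiv:2205.15512.
- Yan, Y., Li, G., Chen, Y. and Fan, J. (2022). Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.
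- Zhang, B. H., et al. (2023). Computing optimal equilibria and mechanisms via learning in zero-sum extensive-form games. arXiv:2306.05216.
- Zhang, N., et al. (2024). Preference-based multi-agent reinforcement learning: Data coverage and algorithmic techniques. arXiv:2409.00717.
- Zhang, Y., Bai, Y. and Jiang, N. (2023). Offline learning in Markov games with general function approximation. arXiv:2302.02571.
- Zhong, H., Xiong, W., Tan, J., Wang, L., Zhang, T., Wang, Z. and Yang, Z. (2022). Pessimistic minimax value iteration: Provably efficient equilibrium learning from offline datasets. arXiv:2202.07511.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proof of Theorem 3.2

Write $\gamma_h=2\Gamma_h+1/N$ and $\eta=2mH/N$. The proof uses four lemmas, which are proved in the subsections below.

**Lemma A.1.** With probability at least $1-\delta$, for all $i,h,z$ and each $g\in\{W_{i,h+1},\underline V_{i,h+1}(\cdot,z),\overline V_{i,h+1}(\cdot,z)\}$, the following holds pointwise:
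$$\mathbb B_{i,h}g-\gamma_h\le\mathbb B^-_{i,h}g\le\mathbb B_{i,h}g\le\mathbb B^+_{i,h}g\le\mathbb B_{i,h}g+\gamma_h.\tag{2}$$

We work on this event from now on.

**Lemma A.2.** $\operatorname{SubOpt}(\widehat\pi)\le\operatorname{Cert}$.

Fix any comparator $\pi$. Let $\tau$ be a history at step $h$ ending in state $s$, and let $o$ be the draw of $\pi$ at $\tau$. This draw consists of a recommendation $a$ and a signal. Write $(\tau,o,b,s')$ for the extended history. Set $\ell_i=u_i=0$ at step $H+1$, and define
$$\begin{aligned}
\ell_i(\tau,o)&=(r_{i,h}-\gamma_h)(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}\,\ell_i(\tau,o,a,s'),\\
u_i(\tau,o,b)&=(r_{i,h}+\gamma_h)(s,b)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,b)}\,u_i(\tau,o,b,s'),\\
\ell_i(\tau)&=\mathbb E_o\,\ell_i(\tau,o),\qquad u_i(\tau)=\max_{f\in\Psi_{i,h}}\mathbb E_o\,u_i\big(\tau,o,(f(a_i),a_{-i})\big).
\end{aligned}$$
Note that $u_i\ge0$. Let $L_i$ and $U_i$ be the expectations of $\ell_i(\tau_1)$ and $u_i(\tau_1)$ over the initial signal of $\pi$. By dynamic programming,
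$$L_i=V_i(\pi,\varnothing)-2\beta\,\mathcal U(\pi,\varnothing)-\frac HN,\qquad U_i=\sup_{\psi\text{ of }i}\big\{V_i(\pi,\psi)+2\beta\,\mathcal U(\pi,\psi)\big\}+\frac HN.\tag{3}$$

**Lemma A.3.** For all $i,\tau,o,b$, we have $G_{i,h}(s,b)\le u_i(\tau,o,b)$ and $W_{i,h}(s)\le u_i(\tau)$.

**Lemma A.4.** For every $z=(p,q)\in\mathcal Z$ and every history $\tau$ at step $h$ ending in $s$,
$$\sum_i\big[p_i\underline V_{i,h}(s,z)-q_i\overline V_{i,h}(s,z)\big]\ge\sum_i\big[p_i\ell_i(\tau)-q_iu_i(\tau)\big]-(H-h+1)\eta .$$

*Proof of the bound.* Apply Lemma A.4 with $h=1$ and $z=y^t$, and average over the initial signal of $\pi$. This gives
$$\langle\lfloor\lambda^t\rfloor_N,\Delta^t\rangle\le\max_i[U_i-L_i]_++H\eta .$$
Since $|\Delta_i^t|\le H$, replacing $\lfloor\lambda^t\rfloor_N$ by $\lambda^t$ costs at most $mH/N$. By Lemma E.2, the average regret in Step 4 is at most $mH/N$. Hence
$$\operatorname{Cert}\le\max_i[U_i-L_i]_++(H+1)\eta .$$
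The claim follows from (3) and Lemma A.2, because $(H+1)\eta+2H/N\le6mH^2/N\le\epsilon$.

*Proof of the running time.* Step 1 needs $mH$ regressions and at most $mK$ matrix games.

Call the $2m$ regressions of Step 2 for one pair $(h,z)$ a *fit*. A fit calls Stage$(h+1,\cdot,z)$ at no more than $K$ states. A call to Stage at step $h$ requests at most $TA$ fits at step $h$. Step 4 and one executed episode together make at most $T+H$ direct calls to Stage. Since fits are stored, the number of fits at each step is at most
$$\min\big\{(N+1)^{2m},\ (T+H)(KTA)^H\big\}.$$

Apart from recursive calls, each fit and each call to Stage takes polynomial time. Bit lengths do not grow across steps, because all values of $\underline Q$, $\overline Q$ and $G$ are multiples of $1/N$ in $[0,H]$. Within OGA, each projection adds only polynomially many bits to the common denominator. ∎

### A.1 Proof of Lemma A.1

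At step $h$ there are at most $3m(N+1)^{2m}$ pairs $(i,g)$. Each $g$ takes values in $[0,H-h]$. It is determined by the blocks $\mathcal D_{h+1},\dots,\mathcal D_H$, all of which precede $\mathcal D_h$.

By Assumption 2.1, $\mathbb B_{i,h}g=\phi_h^\top w$ for some $w$ with $\|w\|\le H\sqrt d$. Put $\xi_k=g(s_{h+1}^k)-\mathbb P_hg(s_h^k,b_h^k)$. Then
$$\widehat{\mathbb B}_{i,h}g-\mathbb B_{i,h}g=\phi_h^\top\Lambda_h^{-1}\Big(\sum_{k\in\mathcal D_h}\phi_h^k\xi_k-w\Big),$$
and therefore
$$|\widehat{\mathbb B}_{i,h}g-\mathbb B_{i,h}g|\le\Big(H\sqrt d+\Big\|\sum_{k\in\mathcal D_h}\phi_h^k\xi_k\Big\|_{\Lambda_h^{-1}}\Big)\|\phi_h\|_{\Lambda_h^{-1}}.\tag{4}$$

By Assumption 2.2, the $\xi_k$ are martingale differences bounded by $H$. Apply Lemma E.1 with $\delta'=\delta/(3mH(N+1)^{2m})$ and take a union bound. Since $\det\Lambda_h\le(1+K)^d$ and $\log(1/\delta')=O(m\zeta)$, the right side of (4) is at most $\Gamma_h$.

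Rounding moves the two bounds outward by at most $1/N$. Clipping preserves the inequalities, because $\mathbb B_{i,h}g\in[0,H-h+1]$. ∎

### A.2 Proof of Lemma A.2

We prove three claims about $\widehat\pi$ by backward induction on $h$.

1. If $i$ is being punished at $(h,s)$, her remaining expected reward under any deviation is at most $W_{i,h}(s)$.
2. If nobody has disobeyed and the memory is $z$, her remaining expected reward under obedience is at least $\underline V_{i,h}(s,z)$.
3. In the same situation, her remaining expected reward under any deviation is at most $\overline V_{i,h}(s,z)$.

For claim 1, her recommendation is fixed, so her action is independent of $a_{-i}\sim\sigma_{i,h}(s)$. By induction and (2), a joint action $b$ is worth at most $\mathbb B_{i,h}W_{i,h+1}(s,b)\le G_{i,h}(s,b)$ to her. The definition of $W_{i,h}$ gives the claim.

For claim 2, the draw $t$ is worth at least
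$$\big(\mathbb B_{i,h}\underline V_{i,h+1}(\cdot,z^t)\big)(s,a^t)\ge\underline Q_{i,h}(s,a^t,z^t).$$
Averaging over $t$ gives the claim.

For claim 3, she chooses $f\in\Psi_{i,h}$ before $t$ is drawn. If $f(a_i^t)=a_i^t$, play continues with memory $z^t$, which is worth at most $\overline Q_{i,h}(s,a^t,z^t)$. Otherwise she is punished, and by claim 1 she gets at most $G_{i,h}(s,(f(a_i^t),a_{-i}^t))$. In both cases the bound is $D_i(a^t,z^t,f(a_i^t))$, and averaging over $t$ gives the claim.

Averaging claims 2 and 3 over $z_1$ proves the lemma. ∎

### A.3 Proof of Lemma A.3

The second inequality is trivial at step $H+1$. If it holds at step $h+1$, then (2) gives
$$G_{i,h}(s,b)\le(r_{i,h}+\gamma_h+\mathbb P_hW_{i,h+1})(s,b)\le u_i(\tau,o,b).$$
In the definition of $W_{i,h}(s)$, take $\sigma$ to be the law of $a_{-i}$ under $\pi$ at $\tau$. Then
$$W_{i,h}(s)\le\max_c\mathbb E_o\,u_i(\tau,o,(c,a_{-i}))\le u_i(\tau),$$
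because $\Psi_{i,h}$ contains the constant maps. ∎

### A.4 Proof of Lemma A.4

The claim is trivial at step $H+1$. Assume it at step $h+1$, for all memories and all histories.

Fix a round $t$ of Stage$(h,s,z)$ and a draw $o$ of $\pi$, with recommendation $a$. Put $\tilde q_i=q_i\rho_i^t(a_i|a_i)$ and $q'=\lfloor\tilde q\rfloor_N$, so that $z':=z^t(a)=(p,q')$. Apply (2), and then the induction hypothesis to the memory $z'$ and each history $(\tau,o,a,s')$. This gives
$$\begin{aligned}
&\sum_i\big[p_i\underline Q_{i,h}(s,a,z')-q_i'\overline Q_{i,h}(s,a,z')\big]\\
&\quad\ge\sum_i\big[p_i(r_{i,h}-\gamma_h)-q_i'(r_{i,h}+\gamma_h)\big](s,a)+\mathbb E_{s'}\sum_i\big[p_i\underline V_{i,h+1}(s',z')-q_i'\overline V_{i,h+1}(s',z')\big]\\
&\quad\ge\sum_i\big[p_i\ell_i(\tau,o)-q_i'u_i(\tau,o,a)\big]-(H-h)\eta .
\end{aligned}$$

Now replace $q'$ by $\tilde q$ on both sides. The left side decreases by at most $mH/N$. The right side does not increase, since $u_i\ge0$. The remaining terms of $J^t(a)$, those with $c\ne a_i$, are bounded by Lemma A.3. We obtain
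$$J^t(a)\ge\sum_ip_i\ell_i(\tau,o)-\sum_iq_i\sum_c\rho_i^t(c|a_i)\,u_i(\tau,o,(c,a_{-i}))-(H-h)\eta-\frac{mH}N .$$

Take the expectation over $o$. The action $a^t$ maximizes $J^t$, and each $\rho_i^t$ is a mixture of maps in $\Psi_{i,h}$. Hence
$$J^t(a^t)\ge\sum_i\big[p_i\ell_i(\tau)-q_iu_i(\tau)\big]-(H-h)\eta-\frac{mH}N.\tag{5}$$

On the other hand, Lemma E.2 gives
$$\overline V_{i,h}(s,z)\le\frac1T\sum_t\sum_c\rho_i^t(c|a_i^t)D_i(a^t,z^t,c)+\frac HN .$$
Since $\|q\|_1\le1$, the left side of the lemma is at least $\frac1T\sum_tJ^t(a^t)-H/N$. Combining this with (5) and $(m+1)H/N\le\eta$ completes the induction. ∎

## Appendix B. Proof of Corollary 4.2

Fix $h$. For $k\in\mathcal D_h$, let $\Lambda^{(k)}$ be $I$ plus the terms of $\Lambda_h$ that precede $k$. Let $X_k=\|\phi_h^k\|^2_{(\Lambda^{(k)})^{-1}}\in[0,1]$. Then
$$\sum_kX_k\le2\sum_k\log(1+X_k)=2\log\det\Lambda_h\le2d\log(1+K).$$

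The conditional mean of $X_k$ is $\bar X_k=\operatorname{tr}((\Lambda^{(k)})^{-1}\Sigma_h)\ge\operatorname{tr}(\Lambda_h^{-1}\Sigma_h)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_k(\bar X_k/2-X_k)$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $h$,
$$\frac KH\operatorname{tr}(\Lambda_h^{-1}\Sigma_h)\le4d\log(1+K)+2\log(H/\delta)\le6d\zeta .$$

Jensen's inequality then gives, for every $\pi$,
$$\operatorname{RU}(\mathcal D,\pi)\le\sum_h\sqrt{C(\pi)\operatorname{tr}(\Lambda_h^{-1}\Sigma_h)}\le\sqrt{6C(\pi)dH^3\zeta/K}.\tag{6}$$
Substituting (6) into (1) finishes the proof. ∎

## Appendix C. Proof of Theorem 4.3

Identify $\mathcal S$ with a subset of $\mathbb N$, and use $\beta'$ in place of $\beta$. We construct nonempty sets $\mathcal X_h(s)$ of vectors $x=(\underline x,-\overline x)\in\mathbb R^{2m}$. The entries $\underline x_i$ and $\overline x_i$ are multiples of $1/N$ in $[0,H-h+1]$. Vector inequalities are coordinatewise.

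### C.1 The Estimator

Let $\mathcal X_{H+1}(s)=\{0\}$. A *selection* is a map $g=(\underline g,-\overline g)$ with $g(s)\in\mathcal X_{h+1}(s)$ for all $s$. For $z\in\mathcal Z$, let $g_z(s)$ maximize $\langle z,x\rangle$ over $x\in\mathcal X_{h+1}(s)$.

Call a selection $g$ *simple* if $\mathbb N$ splits into at most $2N$ intervals such that, on each interval that is not a singleton, $g$ agrees with some $g_z$.

A vector $x$ belongs to $\mathcal X_h(s)$ if there are a product distribution $\sigma$ on $\mathcal A_h$ and simple selections $(g^b)_{b\in\mathcal A_h}$ with
$$\underline x_i=\Big\lfloor\mathbb E_{b\sim\sigma}\,\mathbb B^-_{i,h}\underline g^b_i(s,b)\Big\rfloor_N,\qquad \overline x_i=\Big\lceil\max_{b_i}\mathbb E_{b_{-i}\sim\sigma_{-i}}\,\mathbb B^+_{i,h}\overline g^b_i(s,b)\Big\rceil_N .$$
Fix one such witness for each $(h,s,x)$.

The policy $\widetilde\pi$ starts from an $x\in\mathcal X_1(s_1)$ that minimizes $\max_i(\overline x_i-\underline x_i)$. At $(h,s,x)$ it plays the witness $\sigma$. After observing $b$ and $s'$, it replaces $x$ by $g^b(s')$. This is a product policy.

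### C.2 Simple Selections Suffice

**Lemma C.1.** For every distribution $P$ on $\mathcal S$ and every selection $g^*$, there is a simple selection $g$ with $\mathbb E_Pg\ge\mathbb E_Pg^*-(4mH/N)\mathbf 1$.

*Proof.* This is a Shapley–Folkman argument. Mark the points at which the distribution function of $P$ first reaches $j/N$, for $j=1,\dots,N-1$. Set $g=g^*$ at these points. The rest of $\mathbb N$ forms at most $N$ intervals $J$, each with $P(J)\le1/N$.

For $\lambda\in\Delta([2m])$, the vector $z=\lfloor\lambda\rfloor_N$ lies in $\mathcal Z$ and satisfies $\langle\lambda,g_z-g^*\rangle\ge-2mH/N$ pointwise. By the minimax theorem, each $J$ has a distribution $\alpha_J$ on $\mathcal Z$ with
$$\sum_z\alpha_J(z)\,\mathbb E_P[\mathbf 1_Jg_z]\ge\mathbb E_P[\mathbf 1_Jg^*]-P(J)\frac{2mH}N\mathbf 1 .$$

Consider the polytope of all families $(\alpha_J)$ for which the left sides have the same sum over $J$. Besides nonnegativity, it is defined by one normalization for each $J$ and $2m$ further equations. At a vertex, therefore, at most $2m$ of the $\alpha_J$ are not point masses. Replacing those by point masses changes each coordinate of the sum by at most $2mH/N$. The resulting point masses define $g$. ∎

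**Lemma C.2.** With probability at least $1-\delta$, (2) holds for $\underline g_i$ and $\overline g_i$, for all $h$, all $i$ and all simple selections $g$.

*Proof.* Fix $h$. Condition on the earlier blocks and on the pairs $(s_h^k,b_h^k)$ for $k\in\mathcal D_h$. The next states are then independent, and the functions in question form a fixed countable class $\mathcal F$.

On any $K$ points, a simple selection is determined by the positions of at most $2N$ cuts and one label for each interval. A label is an element of $\mathcal Z$ or a grid vector. So $\mathcal F$ has at most $M$ restrictions to these points, where
$$M=2m\big(2(K+1)(NH+1)^{2m}\big)^{2N},\qquad\log M=O(mN\zeta).$$

For a unit vector $e$, the weights $w_k=e^\top\Lambda_h^{-1/2}\phi_h^k$ satisfy $\sum_kw_k^2\le1$. Let
$$Y_e=\sup_{f\in\mathcal F}\Big|\sum_kw_k\big(f(s_{h+1}^k)-\mathbb P_hf(s_h^k,b_h^k)\big)\Big| .$$
Symmetrization and the sub-Gaussian maximal inequality give $\mathbb EY_e\le2H\sqrt{2\log(2M)}$. Changing the $k$-th next state changes $Y_e$ by at most $H|w_k|$. By the bounded differences inequality, $Y_e\le\mathbb EY_e+H\sqrt{\log(1/\delta')}$ with probability at least $1-\delta'$.

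Take a union bound over $h$ and over a $1/2$-net of the sphere with at most $5^d$ points. The noise term in (4) is then $O(H\sqrt{(d+mN)\zeta})$ for all $f\in\mathcal F$. Now (2) follows as in Section A.1. ∎

### C.3 Bounding the Gap

Work on the event of Lemma C.2. By backward induction and the middle two inequalities of (2), player $i$ receives at least $\underline x_i$ from $(h,s,x)$ onward under $\widetilde\pi$, and at most $\overline x_i$ under any of her deviations.

Now fix a product policy $\pi$. Its functions $\ell$ and $u$ from Appendix A depend only on states and played actions. We claim that for every history $\tau$ at step $h$ ending in $s$, some $x\in\mathcal X_h(s)$ satisfies
$$x\ge(\ell(\tau),-u(\tau))-(H-h+1)\frac{5mH}N\mathbf 1 .$$

The claim is trivial at step $H+1$. Suppose it holds at step $h+1$. For each $b$, applying it to the histories $(\tau,b,s')$ gives a selection. Replace this selection by a simple $g^b$, using Lemma C.1 with $P=\mathbb P_h(\cdot|s,b)$. Let $\sigma$ be the law used by $\pi$ at $\tau$. By the outer inequalities of (2), the vector with this witness satisfies the claim: the new losses are $4mH/N$ from Lemma C.1 and $1/N$ from rounding.

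It follows that $\operatorname{SubOpt}(\widetilde\pi)\le\max_i[U_i-L_i]_++10mH^2/N$. Together with (3) and $12mH^2/N\le\epsilon$, this proves the bound. The sample complexity follows from (6). ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 A Common Gadget

Each construction gives two games, indexed by a hidden bit $\xi$. A *gadget* is a state at which one or two *guards* choose `stay` or `exit`, while an *inspector* simultaneously chooses `idle`, $0$ or $1$. The inspector receives $1$ if some guard exits and her own action equals $\xi$. She receives no other reward in the game. Nothing else depends on $\xi$ or on her action at the gadget.

A joint action at a gadget is *hidden* if some guard exits and the inspector is not idle. All other actions, at all states, are *visible*. Our behavior policies use only visible actions, so the data have the same law for both values of $\xi$. If a policy prescribes `stay` and `idle` at every gadget, all its unilateral deviations also use only visible actions.

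**Lemma D.1.** Suppose all gadgets of an inspector lie at step $h$. Suppose also that either she has no earlier move, or $\pi$ is Markov and only she moves before step $h$. Then the probability $p$ that one of her guards exits under $\pi$ satisfies
$$p\le\operatorname{SubOpt}_{\xi=0}(\pi)+\operatorname{SubOpt}_{\xi=1}(\pi).$$

*Proof.* In either case she can deviate without changing the law of $(s_h,a_h)$, and then play $\xi$. This earns $p$ in game $\xi$. Under obedience, play has the same law in both games, and her two values sum to at most $p$. Her two gains therefore sum to at least $p$. ∎

### D.2 Proof of Theorem 5.1

**Construction.** Let $\mathcal S=\{s_1\}\cup([2K]\times\{0,1\})$, and let $\omega\in\{0,1\}^{2K}$ be unknown.

1. Step 1 is a gadget with player 1 as guard and player 2 as inspector. Exiting pays player 1 a reward of $1$. For a uniform $j\in[2K]$, the next state is $(j,\omega_j)$ after `stay` and $(j,1-\omega_j)$ after `exit`.
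2. At step 2, player 2 chooses $y\in\{0,1\}$, and player 1 receives $y$.

At each step, let the feature be the indicator vector of the joint action, regardless of the state. Assumption 2.1 holds with $d=6$. The behavior policy is uniform over visible actions.

Let $\pi^*$ play (`stay`, `idle`), and choose $y=1$ exactly at the states $(j,\omega_j)$. Player 1 earns $1$ with either action, and player 2 earns $0$ with any action. So $\pi^*$ is a deterministic Markov NE. There are four visible actions at step 1 and two at step 2, so $C(\pi^*)\le4$.

**Lower bound.** Draw $\omega$ and $\xi$ independently and uniformly. For the Markov output of the algorithm, let $p$ be the exit probability and let $y(s)$ be the probability of choosing $1$ in state $s$. Put
$$Y=\frac1{2K}\sum_j\big[y(j,\omega_j)-y(j,1-\omega_j)\big].$$
By always exiting, player 1 gains $(1-p)(1-Y)$.

Condition on the data and on the algorithm's randomness, which together determine $p$ and $y(\cdot)$. At least $K$ bits of $\omega$ are unseen and remain uniform, so the conditional mean of $Y$ is at most $1/2$. Hence $\mathbb E[\operatorname{SubOpt}]\ge\mathbb E[1-p]/2$.

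The bit $\xi$ is independent of $\omega$ and the output, so Lemma D.1 gives $\mathbb E[\operatorname{SubOpt}]\ge\mathbb E[p]/2$. Averaging the two bounds gives $1/4$, and some pair $(\omega,\xi)$ attains at least this value. ∎

**Remark D.2.** Merge all states of step 2 into one. Against any Markov policy, exiting is now better than staying by $1$. So every exact Markov CCE plays the hidden action (`exit`, $\xi$). In contrast, the policy "play (`stay`, `idle`), then choose $y=1$ exactly if player 1 stayed" is an NE with coverage coefficient at most $4$.

### D.3 Proof of Theorem 5.2

Håstad (2001) proved that, for every $\kappa>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than a $7/8+\kappa$ fraction of the clauses. We take $\kappa=1/1000$.

**Construction.** Given a formula with $L$ clauses, build the following game.

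1. A uniformly random clause becomes the state.
2. Player 2 picks one of its three literals, which becomes the state.
3. Each literal is a gadget with player 1 as guard and player 2 as inspector.
   - At a positive literal $x$, `stay` leads to the state of variable $x$, while `exit` pays player 1 a reward of $1$ and leads to a rewardless state $\bot$.
   - At a negative literal $\neg x$, `stay` leads to $\bot$ and `exit` leads to the state of variable $x$.
4. At the state of a variable, player 2 chooses $y\in\{0,1\}$, and player 1 receives $y$.

The behavior policy is uniform over visible actions. At each step, every reachable state and visible action has probability at least $1/(24L)$.

For a Markov policy, let $t_x$ be the probability of $y=1$ at variable $x$, and let $t_{\neg x}=1-t_x$. At every literal $l$, exiting is better than staying for player 1 by exactly $1-t_l$.

**A covered equilibrium.** Suppose the formula is satisfiable. Let player 2 follow a satisfying assignment at step 4 and pick a true literal at step 2. Prescribe (`stay`, `idle`) at every gadget. This is a deterministic Markov NE for both values of $\xi$, with coverage coefficient at most $24L$.

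**Reduction.** Run the learner on simulated episodes with $C=24L$ and $\epsilon=1/50$, stopping it at its time bound. Its output has the same law in both games. So if the formula is satisfiable, then with probability at least $1/3$ the output is an $\epsilon$-CCE of both.

In that case the exit probability is at most $2\epsilon$, by Lemma D.1. The deviation "always exit" gives $\mathbb E[\mathbf 1\{\texttt{stay}\}(1-t_l)]\le\epsilon$, where $l$ is the chosen literal. Thus $\mathbb E[1-t_l]\le3\epsilon$.

Sample a value for each variable from the policy. A clause is violated with probability at most the minimum of $1-t_l$ over its literals. So the expected fraction of violated clauses is at most $3\epsilon$. With probability at least $1/2$, the assignment satisfies a fraction at least $1-6\epsilon=0.88>7/8+\kappa$. This can be checked directly, which gives $\mathsf{NP}=\mathsf{RP}$. ∎

### D.4 Proof of Theorem 5.3

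Chen et al. (2006) proved that an algorithm for $k$-Clique on $n$ vertices with running time $f(k)n^{o(k)}$ yields a subexponential algorithm for 3-SAT. Their reduction is deterministic, so it also applies to randomized algorithms.

Take a graph with at least one edge, and let $2\le k\le n$. Name its vertices $1/n,2/n,\dots,1$. Define $e_1(x)=1-x^2$ and $e_2(x)=1-(1-x)^2$. Direct expansion gives
$$(1-v)\big[e_1(v)-e_1(x)\big]+v\big[e_2(v)-e_2(x)\big]=(x-v)^2.\tag{7}$$

**Construction.** There is a *chooser*, who is never paid. For each $j\in[k]$ there are two guards, $(j,1)$ and $(j,2)$, and one inspector. Thus $m=3k+1$. The horizon is $H=2k+1$.

- At step $2j-1$, the chooser names a vertex $v_j$, which becomes the state.
- At step $2j$, this state is a gadget for the $j$-th guards and inspector. Guard $(j,c)$ receives $\frac2ke_c(v_j)$ if she exits. Any exit leads to an absorbing rewardless state $\bot$.
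- If nobody exits, the next state is a fixed state when $j<k$, and a uniformly random two-element set $I\subset[k]$ when $j=k$.
- At step $2k+1$, the chooser names an ordered pair of adjacent vertices $(x_j)_{j\in I}$. Guard $(j,c)$ receives $e_c(x_j)$ if $j\in I$.

At a gadget, the behavior policy plays `stay` and `idle` with probability $1-1/k$, and otherwise a uniform visible action. Elsewhere it is uniform. The probability of no exit is at least $(1-1/k)^k\ge1/4$. At each step, every reachable state therefore has probability at least $1/(12n^2)$, and every visible action has conditional probability at least $1/(12n^2)$.

Set $C=144n^4$ and $\epsilon=1/(10k^3n^3)$. Then $|\mathcal S|AC/\epsilon=n^{O(1)}$.

**A covered equilibrium.** Given a clique $v_1,\dots,v_k$, let the chooser name $v_j$ at step $2j-1$ and $x_j=v_j$ at the end. Prescribe `stay` and `idle` at every gadget. Since $\Pr(j\in I)=2/k$, each guard earns $\frac2ke_c(v_j)$ with either action. The other players earn zero under all of their deviations. So this is a deterministic Markov NE of both games, with coverage coefficient at most $C$.

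**Extracting a clique.** Let $\pi$ be any $\epsilon$-CCE of both games. We show that in one obedient run, $v_1,\dots,v_k$ is a clique with probability at least $1/2$.

By Lemma D.1, an exit occurs at step $2j$ with probability at most $2\epsilon$. So the event $F$ that some exit occurs has probability at most $2k\epsilon\le1/4$.

Fix $j$ and a vertex $v$. Let $B_v=\{s_{2j}=v\}$, and let $R_c\in[0,1]$ be the total reward of guard $(j,c)$ in the obedient run. Couple this run with her deviation "exit exactly when $s_{2j}=v$". She has no earlier move, so the two runs agree through the recommendation at step $2j$.

On $B_v$, the deviation earns $\frac2ke_c(v)$. Off $B_v$, it earns $R_c$ unless she is told to exit at a gadget, which has probability at most $2\epsilon$. Hence
$$\mathbb E\Big[\mathbf 1_{B_v}\Big(\frac2ke_c(v)-R_c\Big)\Big]\le3\epsilon .$$

We may draw $I$ in advance, independently of play through step $2k$. Then $2/k$ can be replaced by $\mathbf 1\{j\in I\}$ in this inequality. Combine the cases $c=1,2$ with weights $1-v$ and $v$. Off $F$, the combined bracket equals $\mathbf 1\{j\in I\}(x_j-v)^2$ by (7). On $F$, it is at least $-1$.

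The events $B_v$ are disjoint and cover $F^c$. Summing over $v$ and then over $j$ gives
$$\mathbb E\Big[\mathbf 1_{F^c}\sum_{j\in I}(x_j-v_j)^2\Big]\le k(3n\epsilon+2k\epsilon)\le5kn\epsilon .$$

Suppose no exit occurs and $v_1,\dots,v_k$ is not a $k$-clique. With conditional probability at least $2/k^2$, the set $I$ indexes two equal or nonadjacent vertices. The sum above is then at least $1/n^2$. Therefore
$$\Pr(F^c\text{ and no clique})\le\tfrac52k^3n^3\epsilon=\tfrac14 .$$
Together with $\Pr(F)\le1/4$, this proves the claim.

**Reduction.** Run the learner on simulated episodes and execute its output once, stopping both at the time bound. Accept if the run produces a $k$-clique.

If the graph has a $k$-clique, the output is an $\epsilon$-CCE of both games with probability at least $1/3$, so we accept with probability at least $1/6$. Otherwise we never accept. Since $\min\{m,H\}=2k+1$, the first statement follows from the result of Chen et al. The second follows from the NP-hardness of Clique. ∎

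## Appendix E. Technical Lemmas

**Lemma E.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\phi_k\in\mathbb R^d$ be predictable, let $\xi_k$ be martingale differences with $|\xi_k|\le H$, and let $\Lambda=I+\sum_k\phi_k\phi_k^\top$. With probability at least $1-\delta'$,
$$\Big\|\sum_k\phi_k\xi_k\Big\|_{\Lambda^{-1}}^2\le H^2\big(\log\det\Lambda+2\log(1/\delta')\big).$$

**Lemma E.2.** The average regret of OGA is at most $H/N$ in Step 3 of Algorithm 1, and at most $mH/N$ in Step 4.

*Proof.* Consider a closed convex set of diameter $R$ and any sequence of reward vectors of norm at most $B$. With step size $\alpha$, OGA has regret at most $R^2/(2\alpha)+\alpha B^2T/2$ (Zinkevich, 2003).

In Step 3, $R^2\le2A$. Each reward matrix has one nonzero row, so $B^2\le AH^2$. In Step 4, $R^2\le2$ and $B^2\le mH^2$. Substituting $\alpha=1/(H\sqrt T)$ and $\sqrt T=2AN$ gives both bounds. ∎
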